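\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Exponential Stabilization Time\\ in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider networks of banks that are linked by debts and credit default swaps, in the \textit{reversible model} of Papp and Wattenhofer: banks update their recovery rates one at a time, and a default can later be undone. Papp and Wattenhofer showed that some systems of $n$ banks stabilize under every ordering of the updates, but always need $2^{\Omega(n)}$ steps to do so. Their proof builds a binary counter driven by a finite automaton.

We give a half-page proof of this theorem, in which two banks repeatedly change their recovery rates by a tiny fixed amount. Our system has contract weights $1$ and $2$, admits only one ordering, and stabilizes after exactly $2^{n-2}+n-4$ steps. A small change gives a doubly exponential stabilization time with unit weights. These two systems have only $O(n)$ steps in which a solvent bank goes into default. A separate short construction recovers the exponential bound when only such steps are counted.
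\end{abstract}

\section{Introduction}

When a bank fails, the rest of the financial system does not react all at once. Creditors write down their claims, insurance contracts begin to pay out, and further banks then announce that their own position has changed. It is natural to ask how long such a sequence of announcements can be. If it is certain to end, can we make it end quickly by choosing a good ordering?

Papp and Wattenhofer \cite{PW} showed that in their reversible model, the answer is no: there are systems of $n$ banks in which every ordering stabilizes, and every ordering takes $2^{\Omega(n)}$ steps \cite[Theorem~4]{PW}. Their proof develops gadgets for resettable bits, conditions and logical states, a three-phase protocol for resetting the states, and an initialization procedure. These are then assembled into a binary counter.

In this paper we show that the theorem needs none of this machinery. A recovery rate is a real number, so a single bank can hold the value of the whole counter. We use a chain of banks to produce an exponentially small payment $1/N$, and we let two further banks count from $0$ to $1$ in steps of $1/N$. Our results, all in the reversible model, are the following.

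\begin{itemize}
\item \textit{Stabilization time}: For every $n\ge 5$, we give a system with weights $1$ and $2$ that has only one ordering, and stabilizes after exactly $2^{n-2}+n-4$ steps (Theorem~\ref{th:main}). This proves the theorem of \cite{PW} in full.
\item \textit{A doubly exponential bound}: By exchanging the chain, we obtain systems with unit weights that stabilize only after $2^{2^{\Omega(n)}}$ steps (Theorem~\ref{th:double}).
\item \textit{Defaulting steps}: It is remarked in \cite{PW} that the exponential bound survives if one only counts the steps in which a solvent bank goes into default. The systems above do not have this property, so we also give a small counter that does (Theorem~\ref{th:default}). Its recovery rates are always $0$ or $1$.
\end{itemize}

The proof of Theorem~\ref{th:main} does not depend on the other two results. The gadgets of \cite{PW} are also used there to simulate Turing machines with a finite tape, and to show that the best time to default is NP-hard to find; we do not reprove these results.

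\section{Related Work}

The standard model of debt networks is due to Eisenberg and Noe \cite{EN}. Schuldenzucker, Seuken and Battiston extended it by credit default swaps \cite{SSB1}, and showed how banks can act as arithmetic and logical gates \cite{SSB2}. The sequential process studied here was introduced in \cite{PW}, and we are not aware of another proof of its exponential lower bound. Our two counting banks are a variant of the branching gadget in \cite{PW}, which goes back to \cite{SSB2}.

The mechanism behind our proof is familiar: a loop that adds a fixed amount in each round can take very long to reach its limit, as in the count-to-infinity problem of distance-vector routing. In debt networks, Besting, Hoefer and Huth \cite{BHH} describe how any positive injection of assets into a closed component keeps circulating until some bank becomes solvent. Our task is to obtain such a loop with constant weights, and to force every ordering into it from the state where all banks are solvent. The idea of creating doubly exponentially small recovery rates by repeated squaring appears in the work of Ioannidis, de Keijzer and Ventre \cite{IKV}, who use it to show that equilibria can require exponentially many bits.

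Exponentially long forced sequences are also known in other settings, such as asynchronous Boolean networks \cite{MRRS} and local search for Max-Cut \cite{MS}. Like the construction of Michel and Scott \cite{MS}, our counter for Theorem~\ref{th:default} has a unique run in which each level runs the levels below it several times. The levels communicate by the four-phase handshake of asynchronous circuit design \cite{vB}, and each level stores one bit in the stable bit gadget of \cite{PW}. We use no result of these papers in our proofs.

\section{Model Definition}

\subsection{Banks and contracts}

We use the model of \cite{PW}. There are $n$ banks, and each bank $v$ has \textit{external assets} $e_v\ge 0$ and a \textit{recovery rate} $r_v\in[0,1]$. We mostly work with the \textit{loss rate} $x_v=1-r_v$. Bank $v$ is \textit{in default} if $x_v>0$, and \textit{solvent} otherwise.

A contract has a debtor, a creditor and a \textit{weight} $\delta>0$. In a \textit{debt}, the debtor owes $\delta$ to the creditor. In a \textit{credit default swap} (CDS) in reference to a bank $w$, the debtor owes $\delta\cdot x_w$. The banks involved in a contract must be distinct. If $l_{u,v}$ is the total amount that $u$ currently owes to $v$, then $u$ pays $r_u\cdot l_{u,v}$ to $v$. The \textit{assets} and \textit{liabilities} of $v$ are therefore
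\[
a_v=e_v+\sum_u r_u\cdot l_{u,v} \qquad\text{and}\qquad l_v=\sum_u l_{v,u}.
\]

\subsection{Sequential updates}

The process starts with $x_v=0$ for all $v$. An \textit{update} of bank $v$ sets
\begin{equation}\label{eq:update}
x_v:=\begin{cases} 0 & \text{if } a_v\ge l_v,\\ 1-a_v/l_v & \text{otherwise,}\end{cases}
\end{equation}
and $v$ is \textit{updatable} if this would change $x_v$. In each \textit{step}, one updatable bank is updated. The sequence of chosen banks is the \textit{ordering}, and the system \textit{stabilizes} when no bank is updatable. A \textit{defaulting step} is one that changes some $x_v$ from $0$ to a positive value.

Each of our systems contains a \textit{hub} $s$, a bank whose external assets equal the total weight of the contracts in which it is the debtor. The hub is never updatable, and it always pays in full. Hence we can add a term $\delta\cdot x_w$ to $a_v$ by a CDS from $s$ to $v$, and we can add a term $\delta$ or $\delta\cdot x_w$ to $l_v$ by a debt or CDS from $v$ to $s$, for any $w\notin\{v,s\}$. This allows us to describe a system by simply listing assets and liabilities.

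\section{Results}

\subsection{Stabilization time}

We begin with the main theorem. In our system, a chain $c_0,\dots,c_k$ roughly halves a loss rate $k$ times, and two banks $u$ and $v$ use the result as their step size.

\begin{theorem}\label{th:main}
For every $n\ge 5$, there is a system of $n$ banks with weights $1$ and $2$ that has only one possible ordering, and stabilizes after exactly $2^{n-2}+n-4$ steps.
\end{theorem}

\begin{proof}
Let $k=n-4$ and $N=2^{k+1}-1$. Take a hub with $e_s=3$ and the following banks, where the assets of $c_1,\dots,c_k$ are external.
\begin{center}
\begin{tabular}{lll}
\toprule
bank & assets & liabilities\\
\midrule
$v$ & $x_u+x_{c_k}$ & $1$\\
$u$ & $x_v$ & $x_{c_0}$\\
$c_0$ & $0$ & $x_u+x_v$\\
$c_i$ \ $(1\le i\le k)$ & $2$ & $2+x_{c_{i-1}}$\\
\bottomrule
\end{tabular}
\end{center}

\textit{Producing the step size.} Initially only $v$ is updatable, and it updates to $x_v=1$. Then only $c_0$ is updatable, and it updates to $x_{c_0}=1$. Bank $u$ now has $a_u=l_u=1$, so it is not updatable. For $i=1,\dots,k$ in turn, the update of $c_{i-1}$ leaves $c_i$ as the only updatable bank, and $c_i$ updates to
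\[
x_{c_i}=\frac{x_{c_{i-1}}}{2+x_{c_{i-1}}}=\frac{1}{2^{i+1}-1}.
\]
After these $k+2$ steps, we have $x_{c_k}=1/N$ and $(x_u,x_v)=(0,1)$.

\textit{Counting.} As long as $x_u+x_v>0$, bank $c_0$ has liabilities and no assets. It thus stays at $x_{c_0}=1$, and no bank of the chain is updatable. During this time, the updates of $v$ and $u$ are
\[
x_v:=\max\{0,\;1-x_u-1/N\} \qquad\text{and}\qquad x_u:=1-x_v .
\]
So for $j=0,\dots,N-1$, the pair $(x_u,x_v)$ moves as
\[
\Big(\frac jN,\,1-\frac jN\Big)\;\xrightarrow{\;v\;}\;
\Big(\frac jN,\,1-\frac{j+1}N\Big)\;\xrightarrow{\;u\;}\;
\Big(\frac{j+1}N,\,1-\frac{j+1}N\Big),
\]
and each time the bank on the arrow is the only updatable one. All these states indeed have $x_u+x_v\ge 1-1/N>0$. After $2N$ steps we reach $(1,0)$, where neither $u$ nor $v$ is updatable. The system has then stabilized, after $k+2+2N=2^{n-2}+n-4$ steps in total.
\end{proof}

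\subsection{A doubly exponential bound}

The counting phase works for every integer $N\ge 2$. A chain that shrinks the loss rate faster therefore gives a longer process.

\begin{theorem}\label{th:double}
For every $k\ge 1$, there is a system of $n=2k+4$ banks with unit weights that has only one possible ordering, and stabilizes after more than $2^{2^k}$ steps.
\end{theorem}

\begin{proof}
Keep $s$, $u$, $v$ and $c_0$ as above. For $1\le i\le k$, take banks $d_i$ and $c_i$, each with external assets of $1$ and a unit debt to $s$. Add two unit CDSs in reference to $c_{i-1}$, one from $d_i$ to $c_i$ and one from $c_i$ to $s$. Writing $y=x_{c_{i-1}}$, we have
\[
a_{d_i}=1,\qquad a_{c_i}=1+r_{d_i}\cdot y,\qquad l_{d_i}=l_{c_i}=1+y .
\]
Neither bank is updatable before $c_{i-1}$ defaults, and $c_i$ is not updatable before $d_i$ defaults. So the process must begin with $v,c_0,d_1,c_1,\dots,d_k,c_k$. Here $d_i$ updates to $r_{d_i}=1/(1+y)$, and then $c_i$ updates to
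\[
x_{c_i}=1-\frac{1+2y}{(1+y)^2}=\Big(\frac{y}{1+y}\Big)^2 .
\]
Thus $x_{c_i}=1/N_i$ for the integers $N_0=1$ and $N_i=(N_{i-1}+1)^2$. Since $N_1=4$ and $N_i\ge N_{i-1}^2$, we have $N_k\ge 2^{2^k}$. The counting phase now runs as before with $N=N_k$, and the system stabilizes after $2N_k$ further steps.
\end{proof}

\subsection{Defaulting steps}

The systems above rely on very small changes of the recovery rates, and each bank goes into default at most once. If only defaulting steps are counted, we can use the following result instead.

\begin{theorem}\label{th:default}
For every $k\ge 1$, there is a system of $n=5k+5$ banks with weights $1$ and $2$ that has only one possible ordering, and stabilizes after at least $2^k$ defaulting steps. All recovery rates in this process are $0$ or $1$.
\end{theorem}

The system consists of levels of at most five banks. Before a level can get rid of its defaults, it has to clear the levels below it, send them into default again, and clear them a second time. The complete proof is a single induction, which we give in Appendix~\ref{app:counter}.

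\appendix

\section{Counter construction for defaulting steps}\label{app:counter}

This appendix proves Theorem~\ref{th:default}.

\subsection{Banks as Boolean rules}

We identify each bank with the truth value of the statement that it is in default. Let $v$ be a bank without external assets, and let $A\neq\emptyset$ and $D$ be sets of banks other than $v$ and $s$. Using the hub, set
\[
l_v=\sum_{w\in A}x_w \qquad\text{and}\qquad a_v=|A|\cdot\sum_{w\in D}x_w .
\]
Suppose that all loss rates are $0$ or $1$. If some bank of $D$ is in default, then $a_v\ge l_v$, and otherwise $a_v=0$. So the update \eqref{eq:update} again gives $0$ or $1$, and it follows the rule
\[
v\;\leftarrow\;\Big(\bigvee_{w\in A}w\Big)\wedge\neg\Big(\bigvee_{w\in D}w\Big).
\]
Similarly, $l_v=1$ and $a_v=x_w$ give the rule $v\leftarrow\neg w$.

\subsection{Overall construction}

Level $0$ is a single bank $q_0$. For $1\le i\le k$, level $i$ consists of the banks $f_i,p_i,q_i,w_i,g_i$, and level $k+1$ consists of $p_{k+1},q_{k+1},w_{k+1}$. Together with the hub, these are $5k+5$ banks. For $0\le i\le k$, the \textit{input} and \textit{output} of level $i$ are the expressions
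\[
I_i=w_{i+1}\vee\dots\vee w_{k+1},\qquad O_0=q_0,\qquad O_i=q_i\vee g_i\quad(i\ge 1).
\]
Level $0$ has the rule $q_0\leftarrow I_0$. The levels $1\le i\le k$ have the rules
\begin{equation}\label{eq:level}
\begin{gathered}
f_i\leftarrow O_{i-1}\wedge\neg(w_i\vee g_i),\qquad\quad
g_i\leftarrow O_{i-1}\wedge\neg(f_i\vee I_i),\\
p_i\leftarrow (f_i\vee q_i)\wedge\neg g_i,\qquad\quad
q_i\leftarrow p_i,\qquad\quad
w_i\leftarrow q_i\wedge\neg f_i,
\end{gathered}
\end{equation}
and the top level has the rules
\[
p_{k+1}\leftarrow O_k\vee q_{k+1},\qquad\quad q_{k+1}\leftarrow p_{k+1},\qquad\quad w_{k+1}\leftarrow\neg q_{k+1}.
\]
Each rule has one of the two forms above, and no bank appears in its own rule. Since $|A|\le 2$ whenever $D\neq\emptyset$, all weights are $1$ or $2$.

\subsection{Filling and emptying the levels}

For $0\le i\le k$, let $C_i$ be the union of the levels $0,\dots,i$. The rules in $C_i$ depend on the other banks only through $I_i$. We call $C_i$ \textit{empty} if none of its banks is in default, and \textit{full} if its banks in default are exactly $q_0$ and $f_j,p_j,q_j$ for $1\le j\le i$. Note that $O_i$ is false if $C_i$ is empty, and true if $C_i$ is full.

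\begin{lemma}\label{lem:levels}
In each of the following cases, $C_i$ has only one maximal sequence of updates. This sequence is finite, and $O_i$ changes only in its last step.
\begin{enumerate}
\item[(a)] $C_i$ starts empty and $I_i$ is kept true. Then $C_i$ ends full, and $q_0$ defaults once.
\item[(b)] $C_i$ starts full and $I_i$ is kept false. Then $C_i$ ends empty, and $q_0$ defaults $2^i-1$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=0$, both sequences consist of a single update of $q_0$. For $i\ge 1$, we have $I_{i-1}=w_i\vee I_i$, and we claim that the process follows this table.
\begin{center}
\begin{tabular}{cllll}
\toprule
case & in default on level $i$ & $I_{i-1}$ & $C_{i-1}$ & next event\\
\midrule
(a) & none & true & empty & $C_{i-1}$ fills\\
 & none & true & full & $f_i$ defaults\\
 & $f_i$ & true & full & $p_i$ defaults\\
 & $f_i,p_i$ & true & full & $q_i$ defaults\\
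 & $f_i,p_i,q_i$ & true & full & none\\
\midrule
(b) & $f_i,p_i,q_i$ & false & full & $C_{i-1}$ empties\\
 & $f_i,p_i,q_i$ & false & empty & $f_i$ recovers\\
 & $p_i,q_i$ & false & empty & $w_i$ defaults\\
 & $p_i,q_i,w_i$ & true & empty & $C_{i-1}$ fills\\
 & $p_i,q_i,w_i$ & true & full & $g_i$ defaults\\
 & $p_i,q_i,w_i,g_i$ & true & full & $p_i$ recovers\\
 & $q_i,w_i,g_i$ & true & full & $q_i$ recovers\\
 & $w_i,g_i$ & true & full & $w_i$ recovers\\
 & $g_i$ & false & full & $C_{i-1}$ empties\\
 & $g_i$ & false & empty & $g_i$ recovers\\
 & none & false & empty & none\\
\bottomrule
\end{tabular}
\end{center}
In the four rows where $C_{i-1}$ fills or empties, the rules \eqref{eq:level} show that no bank of level $i$ is updatable. This remains so until $O_{i-1}$ changes, which by induction happens only in the last step of the unique sequence of $C_{i-1}$.

In every other row, $C_{i-1}$ is full with a true input or empty with a false input, so by induction none of its banks is updatable. Substituting the row into \eqref{eq:level} shows that the bank in the last column is the only updatable bank of level $i$, and that there is no such bank in the two final rows. This proves the claim.

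The second column shows that $O_i=q_i\vee g_i$ changes only in the last step. Finally, $q_0$ defaults once in case (a), and $(2^{i-1}-1)+1+(2^{i-1}-1)=2^i-1$ times in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:default}]
Initially only $w_{k+1}$ is updatable, and its default makes $I_k$ true. By Lemma~\ref{lem:levels}(a), $C_k$ then fills, and no bank of the top level is updatable until this is finished. The next three steps are forced: $p_{k+1}$ defaults, $q_{k+1}$ defaults, and $w_{k+1}$ recovers. From then on, $p_{k+1}$ and $q_{k+1}$ keep each other in default, so the top level never changes again and $I_k$ stays false. By Lemma~\ref{lem:levels}(b), $C_k$ empties and the system stabilizes. In this unique ordering, bank $q_0$ alone defaults $1+(2^k-1)=2^k$ times.
\end{proof}

\end{document}
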